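# The Price of Dropping the Angle Condition in Clipped Incremental Gradient Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Qian et al. (2021) prove convergence of clipped incremental gradient methods under two conditions on the component gradients: one on their angles with the full gradient, and one requiring their norms to agree within a ratio $c$. We study what is lost when the angle condition is removed, for convex components that are bounded below and satisfy the norm condition at every point. For every $c<1$, their bound then fails by a power of the horizon, even with two smooth strongly convex components. Conversely, the loss is at most a power with exponent below one, for every clipping threshold and every order of the components, with a constant stepsize independent of their number. Both exponents are of order $1-c$. For $L$-smooth components and initial gap $\Delta$, the best constant stepsize and threshold give a mean squared gradient norm of $L\Delta\,T^{-1+\Theta(1-c)}$ over $T$ steps, in the worst case over all dimensions and numbers of components. With the angle condition, stochastic gradient descent attains $O(L\Delta/T)$.

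## 1 Introduction

The problem studied here is

$$\min_{x\in\mathbb R^n} f(x)=\frac1m\sum_{i=1}^m f_i(x). \tag{1}$$

With stepsize $\alpha>0$ and threshold $\eta>0$, the clipped incremental gradient method is

$$x_{k+1}=x_k-\alpha\,\mathcal C(\nabla f_{i_k}(x_k);\eta),\qquad \mathcal C(g;\eta)=\min\{1,\eta/\|g\|\}\,g. \tag{2}$$

Independent uniform indices give stochastic gradient descent (SGD), and the cyclic order $1,\dots,m,1,\dots$ gives the method called IGC. Throughout, $T$ counts component steps and $\Delta$ is an upper bound on $f(x_0)-\inf f$.

Clipping biases the mean direction of (2). Qian et al. (2021) control this bias through two assumptions.

- Their angle condition (A3) asks that the cosines between the $\nabla f_i$ and $\nabla f$ be nonnegative, with average at least $c_1>0$.
- Their norm condition (A4) asks that $\min_i\|\nabla f_i\|\ge c_2\max_i\|\nabla f_i\|$.

Under relaxed smoothness and for small $\alpha$, their Theorems 3.1 and 3.2 give, up to constants depending on $c_1,c_2$,

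$$\text{average of } R_\eta(x_k)\ \lesssim\ \frac{\Delta}{\alpha T}+O(\alpha),\qquad R_\eta(x):=\min\{\eta,\|\nabla f(x)\|\}\,\|\nabla f(x)\|. \tag{3}$$

For IGC the average is over the ends of epochs, the stepsize must be $O(1/m)$, and the last term grows with $m$.

There are reasons to hope that the angle condition is redundant. When $c_2$ is close to one, clipping multiplies all component gradients by almost the same number. Moreover, Qian et al. show that for $m=2$ the mean clipped gradient never has a negative inner product with $\nabla f$, although they note that this falls short of what (3) needs. We examine this possibility for convex components that are bounded below and satisfy (A4) everywhere with $c_2=c$.

- **The angle condition cannot be dropped for free.** For every $c<1$, two smooth strongly convex components can make the first term of (3) too small by a factor of order $(L\alpha T)^{\gamma(c)}$. The exponent is at least an absolute constant times $1-c$, and it tends to one as $c\to0$.
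- **Tuning does not remove the loss.** If $m$ and $n$ may grow with $T$, no constant stepsize and threshold give a worst-case squared gradient norm of smaller order than $L\Delta\,T^{-1+\gamma(c)/8}$.
- **The norm condition alone gives a rate in every order.** We prove an upper bound with the factor $(1+L\alpha T)^{\theta(c)}$, where $\theta(c)<1$ and $\theta(c)=O(1-c)$. It holds for every index sequence, has no $O(\alpha)$ term, and involves neither $m$ nor $n$. A version holds under relaxed smoothness.

Section 2 discusses earlier work. Section 3.1 constructs the hard functions, Section 3.2 states the lower bounds, and Section 3.3 states the upper bound. Section 4 concludes. The remaining proofs are in the appendices.

## 2 Related Work

Zhang et al. (2020) introduced relaxed smoothness to explain the benefit of clipping. Examples in which clipping prevents convergence appear in Chen et al. (2020), Qian et al. (2021) and Khirirat et al. (2023). Koloskova et al. (2023) determine the resulting error floor under bounded variance. Our examples have no error floor, and what deteriorates is the exponent of the rate.

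Together, (A3) and (A4) give $\|\nabla f\|\ge c_1c_2\max_i\|\nabla f_i\|$, which is a strong growth condition. Under strong growth, unclipped SGD attains a mean squared gradient norm of $O(L\Delta/T)$ (Vaswani et al., 2019). Lobanov and Koloskova (2026) obtain guarantees for arbitrary thresholds, using random batches of size proportional to the growth constant. Section 3.1 shows that (A4) and convexity leave this constant unbounded, so these results give no such bound uniformly over our class.

For unclipped deterministic orders, see Safran and Shamir (2019), Koloskova et al. (2024) and Kim et al. (2025). In their settings the worst-case cost of the cyclic order grows with $m$.

A convex function that is bounded below is determined, up to a constant, by its gradient norm (Boulmezaoud et al., 2018; Pérez-Aros et al., 2021). Daniilidis and Drusvyatskiy (2023) prove a stable version for function values. Part (a) of Lemma 3.2 is the comparison principle from this literature, and part (b) adapts their device of stopping a gradient flow at a prescribed slope.

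We borrow three further ideas: doubling of variables (Ishii and Lions, 1990), Moreau envelopes as potentials (Davis and Drusvyatskiy, 2019), and the gain of a small power by summing over scales, familiar from elliptic regularity (Meyers, 1963; Widman, 1971). We know of no earlier rate for (2) whose exponent depends on the norm ratio.

## 3 Theoretical Analysis

Fix $c\in(0,1)$. The assumptions are as follows.

- **(H1).** Each $f_i$ is convex, $C^2$ and bounded below.
- **(H2).** $\|\nabla f_i(x)\|\ge c\|\nabla f_j(x)\|$ for all $i,j$ and all $x\in\mathbb R^n$.
- **(H3).** $\|\nabla^2f_i(x)\|\le L_0+L_1\|\nabla f_i(x)\|$ for all $i$ and $x$. We write $L=L_0+\eta L_1>0$.

Let $\mathcal F(c,L,\Delta)$ be the class of instances $(f_1,\dots,f_m,x_0)$, with any $m$ and $n$, that satisfy (H1)–(H3) with $L_1=0$ and have $f(x_0)-\inf f\le\Delta$. The letters $a$ and $A$ denote positive constants that depend only on $c$ and may change between occurrences. Inner products are written $(\cdot,\cdot)$.

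### 3.1 How gradients of similar size can cancel

Two variations on the known counterexamples explain why we assume convexity and impose (H2) at every point.

**Example 1.** Take $f_1=\sin x$, $f_2=-c\sin x$, $x_0=0$ and $\eta=c/2$. Then (H2) holds everywhere, but convexity fails. Alternatively, take $f_{1,2}=(x\mp1)^2/2$, $\eta=1/2$ and a small $x_0\neq0$. These components are convex, and the norm condition holds near $x_0$ but not everywhere. In both cases, for small $\alpha$, IGC returns to $x_0$ after each epoch although $f'(x_0)\ne0$.

Under (H1) and (H2) this exact cancellation is impossible. We now show that nearly exact cancellation is possible. The idea is to add one small tilt at each of many curvature scales, and to cut the tilts off so that at any point only the last few active ones contribute to the difference of norms.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let $K\ge1$ be a constant depending only on $\chi$, specified below, and set $B=16K^2$ and $C_0=64(K^2+2)$. Define

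$$\xi^2=\frac{1-c}{c\,C_0},\qquad Q=B(1+\xi^2),\qquad D=B(\xi^2+\xi^{-2}),\qquad \gamma(c)=\frac{\log(1+\xi^2)}{\log Q}. \tag{4}$$

Then $\gamma(c)$ is at least an absolute constant times $1-c$, and $\gamma(c)\to1$ as $c\to0$.

The parameters of the construction are an integer $N\ge1$, numbers $r,\lambda_0>0$ and $\lambda_1\ge D\lambda_0$, and unit vectors $\omega_1,\dots,\omega_m\in\mathbb R^d$. Put $M_l=r(1+\xi^2)^{l/2}$ for $l\ge0$, and for $1\le l\le N$ put

$$s_l=\xi M_{l-1},\qquad \lambda_l=\lambda_1Q^{l-1},\qquad H_l=K^2s_l^2/\lambda_l .$$

These definitions give

$$M_l^2=r^2+\sum_{j=1}^l s_j^2,\qquad H_{l+1}=\frac{H_l}{B},\qquad \lambda_0H_1\le \frac{r^2}{16}\min\{1,\xi^4\}. \tag{5}$$

Write $\rho=(1+\xi^2)^N=Q^{\gamma N}$, $M=M_N=r\sqrt\rho$ and $\bar z=r/\lambda_0$.

A point is $z=(z_0,z_1,\dots,z_N)\in\mathbb R\times(\mathbb R^d)^N$, and $\Lambda$ is the operator that multiplies block $l$ by $\lambda_l$. Define

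$$E_l(z)=\frac{r^2}{\lambda_0}\Big(1-\frac{z_0}{\bar z}\Big)_+^3+\sum_{j=1}^l\lambda_j\|z_j\|^2,$$

$$f_i(z)=\frac12(\Lambda z,z)+\sum_{l=1}^N u_{il}(z),\qquad u_{il}(z)=s_l\,(\omega_i,z_l)\,\chi\big(E_l(z)/H_l\big). \tag{6}$$

**Lemma 3.1.** *The functions (6) are $C^2$, satisfy $\frac12\Lambda\preceq\nabla^2f_i\preceq\frac32\Lambda$, and have minimum $0$ at the origin. They satisfy (H2) with $\sqrt c$ in place of $c$. On*

$$\Omega=\Big\{z:\ z_0\ge\bar z,\ \ \sum_{l=1}^N\lambda_l\|z_l\|^2\le H_N\Big\}$$

*their gradients are*

$$\nabla f_i(z)=(\lambda_0z_0,\ \lambda_1z_1+s_1\omega_i,\ \dots,\ \lambda_Nz_N+s_N\omega_i). \tag{7}$$

*Proof.* On $\Omega$ we have $E_l\le H_N\le H_l$ for all $l$, which gives (7).

*Curvature.* Use the coordinates $\zeta=\Lambda^{1/2}z$. Wherever $E_l<2H_l$, (5) gives $z_0>\bar z/2$, and hence

$$\|\zeta_l\|\le\sqrt{E_l},\qquad \|\nabla_\zeta E_l\|\le3\sqrt{E_l},\qquad \|\nabla_\zeta^2E_l\|\le3.$$

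Since $u_{il}=K^{-1}\sqrt{H_l}\,(\omega_i,\zeta_l)\chi(E_l/H_l)$, a sufficiently large $K$, depending only on $\chi$, ensures that everywhere

$$\|\nabla_\zeta u_{il}\|\le\tfrac12\sqrt{H_l},\qquad \|\nabla^2_\zeta u_{il}\|\le\tfrac12. \tag{8}$$

Fix $z$. If $E_l(z)\ge2H_l$ for every $l$, then all $f_i$ agree with the quadratic term to second order at $z$, and the Hessian and norm claims hold there. This case includes $z=0$.

Otherwise, let $j$ be the largest index with $E_j(z)<2H_j$. For $l>j$, the function $u_{il}$ vanishes to second order at $z$. For $l<j$, it is linear near $z$, because $E_l\le E_j<2H_j<H_l$. Only $u_{ij}$ perturbs the Hessian, so (8) gives the Hessian bounds. The origin is therefore the minimizer.

*Norms.* We compare the gradients at $z$ block by block. For $1\le l\le j$, (5) and (8) give

$$\|\lambda_lz_l+\nabla_{z_l}u_{ij}\|\le2\sqrt{\lambda_lH_j}=2K(4K)^{l-j}s_l .$$

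The blocks of $\nabla f_i(z)$ thus behave as follows.

1. Blocks $l>j$ do not depend on $i$.
2. Block $j$ has squared norm at most $4K^2s_j^2$.
3. For $1\le l<j$, block $l$ is within $2^{l-j}s_l$ of $s_l\omega_i$. Its norm is at least $s_l/2$, and its squared norm is within $3\cdot2^{l-j}s_j^2$ of $s_l^2$.
4. Block $0$ differs from $\lambda_0z_0\ge r/2$ by at most $\frac12\sqrt{\lambda_0H_1}\le\frac r8\min\{1,\xi^2\}$, and the difference vanishes if $\lambda_0z_0\ge r$. This block is therefore at least $r/4$, and its square is within $\xi^2r^2\le s_j^2$ of $\lambda_0^2z_0^2$.

Summing, for any $i,i'$,

$$\|\nabla f_{i'}\|^2-\|\nabla f_i\|^2\le(4K^2+8)\,\xi^2M_{j-1}^2,\qquad \|\nabla f_i\|^2\ge M_{j-1}^2/16 .$$

The ratio of squared norms is at most $1+C_0\xi^2=1/c$. ∎

We always start these functions at $x_0=(2\bar z,0,\dots,0)$, where $f_i(x_0)=2r^2/\lambda_0$. If $\sum_i\omega_i=0$, then $\|\nabla f(x_0)\|=2r$, while every component gradient has norm at least $r\sqrt\rho$. The strong growth constant is thus at least $\rho/4$, which can be a power of the condition number.

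### 3.2 Lower bounds for SGD and IGC with gradient clipping

**Theorem 3.1.** *Let $c\in(0,1)$, and let $L,\Delta,S>0$ satisfy $LS\ge D$. There are an instance in $\mathcal F(c,L,\Delta)$ with two strongly convex components and a threshold $\eta$ such that, with $T=\lfloor S/\alpha\rfloor$,*

$$\min_{0\le k\le T}R_\eta(x_k)\ \ge\ a\,\frac{\Delta}{S}\,(LS)^{\gamma(c)} .$$

*This holds for IGC for all sufficiently small $\alpha$, and for SGD with probability tending to one as $\alpha\to0$.*

As $\alpha\to0$ with $S$ fixed, the right side of (3) tends to a constant times $\Delta/S$. Hence (3) is false without the angle condition, whatever constants depending on $c$ and $m$ are inserted. In particular, the gap that Qian et al. identify for $m=2$ cannot be closed by adding convexity and the norm condition.

Theorem 3.1 uses one threshold and small stepsizes. The next result covers all choices, but needs many components.

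**Theorem 3.2.** *Let $c\in(0,1)$ and let $T\ge Q^4$ be an integer. For all $L,\Delta,\alpha,\eta>0$ there is an instance in $\mathcal F(c,L,\Delta)$ with $m=2T^2$ such that*

$$\min_{1\le k\le T}\|\nabla f(x_k)\|^2\ \ge\ a\,L\Delta\,T^{-1+\gamma(c)/8}.$$

*This holds for IGC, and for SGD with probability at least $1/2$.*

For IGC, Theorem 3.2 concerns steps within the first epoch, whereas Theorem 3.1 concerns arbitrarily many epochs.

### 3.3 Convergence with gradient clipping in an arbitrary order

Assume (H1) and (H2), and subtract constants so that $\inf f_i=0$ for all $i$. Let $\varphi=f_1$, and let $\psi$ be any component. A step along $-\nabla\psi$ can increase $\varphi$ and $f$, so a different potential is needed. We begin by comparing function values.

**Lemma 3.2.** *(a) $c\varphi\le\psi\le\varphi/c$.*

*(b) If $\nabla\varphi(y)\ne0$, then for every $x$,*

$$\psi(x)-\psi(y)\ge\frac{c^2}{2}\big(\varphi(x)-\varphi(y)\big)-\frac2c\|\nabla\varphi(y)\|\,\|x-y\| .$$

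Part (b) is enough for some exponent below one, but it loses constant factors even as $c\to1$. An exponent of order $1-c$ needs a finer comparison. For $s,t,p>0$ define

$$\varphi^{s}(x)=\min_y\{\varphi(y)+s\|x-y\|\},\qquad V_t(x)=\frac{p}{t^p}\int_0^ts^{p-1}\big(\varphi(x)-\varphi^s(x)\big)\,ds\ \ge0 .$$

**Lemma 3.3.** *Let $\delta=1/c-1\le1/40$ and $0<p\le1/(1500\delta)$. Then $w=\varphi-\psi$ satisfies, for all $x,y$ and $t>0$,*

$$w(x)-w(y)\le\frac t4\|x-y\|+2\delta\big(V_t(x)+V_t(y)\big).$$

Now set

$$\theta=\theta(c)=\min\Big\{1-\frac{c^3}{32},\ \frac{6000(1-c)}{c}\Big\}. \tag{9}$$

Let $\varphi_\tau(x)=\min_y\{\varphi(y)+\|x-y\|^2/(2\tau)\}$ be the Moreau envelope. Given $0<\tau_0<S$, let $\nu$ be the measure on $[\tau_0,S]$ with $\nu([\tau_0,\tau])=(\tau/\tau_0)^\theta$. It has a unit atom at $\tau_0$. The potential and its dissipation are

$$U(x)=\int\varphi_\tau(x)\,d\nu(\tau),\qquad I(x)=\int\frac{\varphi(x)-\varphi_\tau(x)}{\tau}\,d\nu(\tau).$$

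**Lemma 3.4.** *There is $C_c>0$, depending only on $c$, such that for all $i$ and $x$,*

$$(\nabla U(x),\nabla f_i(x))\ \ge\ \frac{c^2}{4}I(x)-\frac{C_c}{S}U(x).$$

This inequality replaces the angle condition. Every negative component gradient is a descent direction for $U$, up to an error that is harmless over a horizon of order $S$.

**Theorem 3.3.** *Assume (H1)–(H3), and let $\eta>0$ and $\alpha\le c^4/(64L)$. For every index sequence and every $T\ge1$, the iterates (2) satisfy*

$$\frac1T\sum_{k=0}^{T-1}\min\{\eta,\|\nabla f(x_k)\|\}^2\ \le\ A\,\frac{\Delta}{\alpha T}\,(1+L\alpha T)^{\theta(c)} . \tag{10}$$

*If $L_1=0$, the same bound holds for the average of $R_\eta(x_k)$.*

By Theorem 3.1, the best possible exponent in the bound on $R_\eta$ lies between $\gamma(c)$ and $\theta(c)$. It is therefore strictly between $0$ and $1$, lies within absolute constant factors of $1-c$, and tends to one as $c\to0$.

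**Corollary 3.1.** *For either SGD or IGC, and $T\ge Q^4$,*

$$a\,T^{-1+\gamma(c)/8}\ \le\ \inf_{\alpha,\eta}\ \sup_{\mathcal F(c,L,\Delta)}\ \frac{1}{L\Delta T}\sum_{k=0}^{T-1}\mathbb E\|\nabla f(x_k)\|^2\ \le\ A\,T^{-1+\theta(c)} .$$

*Proof.* The lower bound follows from Theorem 3.2. For the upper bound, take $\alpha=c^4/(64L)$. Theorem 3.3 gives $\sum_{k<T}R_\eta(x_k)\le AL\Delta T^\theta$ for every $\eta$. If $\eta^2$ exceeds this quantity, then $\|\nabla f(x_k)\|<\eta$ for all $k<T$, so $R_\eta(x_k)=\|\nabla f(x_k)\|^2$. ∎

## 4 Concluding Remarks

For smooth convex components that are bounded below, a global norm condition is enough for clipped incremental methods to converge in any order. The angle condition is what secures the exponent in (3). Without it, the norm ratio enters the exponent of the worst-case rate, at order $1-c$.

We have not determined the exact exponent, and the absolute constants in (4) and (9) are far apart. The lower bounds concern constant stepsizes and guarantees in terms of the initial function gap, as in Qian et al. (2021). They do not address stepsize schedules, fixed dimension, or guarantees in terms of the distance to a minimizer.

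## Appendix A Proofs of the Lower Bounds

### A.1 Proof of Theorem 3.1

Use (6) with $d=1$, $\omega_1=1$, $\omega_2=-1$ and

$$\lambda_0=\frac1{2S},\qquad \lambda_1=D\lambda_0,\qquad r^2=\frac{\Delta}{4S}.$$

Let $N\ge1$ be the largest integer with $\lambda_N\le L/2$. Then $Q^N>LS/D$, so

$$M^2=\rho r^2\ge\frac{\Delta}{4S}\Big(\frac{LS}{D}\Big)^{\gamma}. \tag{11}$$

Replace $f_2$ by $\sqrt c\,f_2$, and set $\eta=\sqrt c\,M$. By Lemma 3.1 the instance belongs to $\mathcal F(c,L,\Delta)$.

Let $F=\frac12\sum_i\mathcal C(\nabla f_i;\eta)$. On the ray $\{z_0\ge\bar z,\ z_1=\dots=z_N=0\}$, both gradients have norm at least $\eta$. Clipping therefore removes the factor $\sqrt c$, and (7) gives

$$F(z)=\Big(\frac{\eta\,\lambda_0z_0}{\sqrt{\lambda_0^2z_0^2+M^2-r^2}},\,0,\dots,0\Big).$$

The first entry lies in $[0,\lambda_0z_0]$. Since $2e^{-\lambda_0S}>1$, the solution of $\dot X=-F(X)$, $X(0)=x_0$, stays on the ray during $[0,S]$. On the ray,

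$$\nabla f=\Big(\tfrac{1+\sqrt c}{2}\lambda_0z_0,\ \tfrac{1-\sqrt c}{2}s_1,\ \dots,\ \tfrac{1-\sqrt c}{2}s_N\Big).$$

Hence $\|\nabla f\|\ge(1-\sqrt c)M/2$, and $R_\eta\ge aM^2$ along $X$.

It remains to compare the iterates with $X$. The clipped gradients are $L$-Lipschitz and bounded by $\eta$. Put

$$W_k=\alpha\sum_{j<k}\big[\mathcal C(\nabla f_{i_j}(x_j);\eta)-F(x_j)\big].$$

For IGC, pairing consecutive terms gives $\|W_k\|\le\alpha\eta(1+LS)$ for $k\le T$. For SGD, $W_k$ is a martingale, and Doob's inequality gives $\mathbb E\max_{k\le T}\|W_k\|^2\le4\alpha\eta^2S$. The discrete Gronwall inequality yields

$$\max_{k\le T}\|x_k-X(\alpha k)\|\le e^{LS}\Big(\max_{k\le T}\|W_k\|+\alpha\eta LS\Big).$$

This tends to zero with $\alpha$, in probability in the case of SGD. Continuity of $R_\eta$ and (11) finish the proof. ∎

### A.2 Proof of Theorem 3.2

Let $N\ge1$ be the largest integer with $Q^N\le T^{1/4}$. Then $Q^{-\gamma}T^{\gamma/4}\le\rho\le T^{1/4}$, so it suffices to prove

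$$\|\nabla f(x_k)\|^2\ge a\sqrt\rho\,L\Delta/T\qquad(1\le k\le T). \tag{12}$$

For $r>0$ put $M=r\sqrt\rho$ and $\bar\alpha=\alpha\min\{1,\eta/M\}$. As a function of $r$, the product $\bar\alpha r^2$ increases continuously from $0$ to $\infty$. Fix $r$ so that

$$\bar\alpha r^2=\Delta/(4T).$$

Let $\varepsilon=\xi^2/(1+\xi^2)$, so that $s_N^2=\varepsilon M^2$. There are three cases.

**Case 1: $\bar\alpha L<3$ and $\bar\alpha LT\ge(2D/\varepsilon)T^{1/4}$.** Use (6) with $\lambda_0=1/(2\bar\alpha T)$ and $\lambda_N=\varepsilon L/3$. Then $\lambda_1\ge\lambda_NT^{-1/4}\ge D\lambda_0$ and $\bar\alpha\lambda_N<\varepsilon$, and the initial gap is $\Delta$.

Take $d=T^2$, and let the $\omega_i$ be the $d$ standard basis vectors followed by their negatives. Then $f(z)=\frac12(\Lambda z,z)$. The first $T$ steps use distinct coordinate axes, always for IGC and with probability at least $1-\binom T2/d\ge1/2$ for SGD. On this event we claim that the blocks of $x_k$, for $k\le T$, satisfy

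$$2\bar z\Big(1-\frac{k}{2T}\Big)\le z_0\le2\bar z,\qquad \lambda_l\|z_l\|^2\le\bar\alpha s_l^2\quad(l\ge1), \tag{13}$$

and that each $z_l$, $l\ge1$, lies in the span of the axes already used.

The claim holds at $k=0$. Suppose it holds at $k<T$. Then $x_k\in\Omega$, because $\bar\alpha M^2\le\varepsilon M^2/\lambda_N\le H_N$. The new vector $\omega_{i_k}$ is orthogonal to each $z_l$, $l\ge 1$, so (7) gives

$$\|\nabla f_{i_k}(x_k)\|^2=\lambda_0^2z_0^2+\sum_{l\ge1}\big(\lambda_l^2\|z_l\|^2+s_l^2\big)\in[M^2,4M^2].$$

The step is therefore $-\alpha_k\nabla f_{i_k}(x_k)$ with $\alpha_k\in[\bar\alpha/2,\bar\alpha]$. It multiplies $z_0$ by a number in $[1-1/(2T),1]$. The other new blocks satisfy

$$\|z_l^+\|^2=(1-\alpha_k\lambda_l)^2\|z_l\|^2+\alpha_k^2s_l^2\le(1-\alpha_k\lambda_l)\frac{\bar\alpha s_l^2}{\lambda_l}+\alpha_k\bar\alpha s_l^2=\frac{\bar\alpha s_l^2}{\lambda_l}.$$

This proves the claim. The same identity gives $\|z_N^+\|\ge\bar\alpha s_N/2$. Thus, for $1\le k\le T$,

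$$\|\nabla f(x_k)\|^2\ge r^2+(\lambda_N\bar\alpha s_N/2)^2\ge r\lambda_N\bar\alpha s_N=\frac{\varepsilon^{3/2}\sqrt\rho\,L\Delta}{12T}.$$

**Case 2: $\bar\alpha L<3$ and $\bar\alpha LT<(2D/\varepsilon)T^{1/4}$.** Define $g>0$ by $g^2=\min\{r^2/\rho,\ L\Delta/2\}$. Take all $f_i(x)=g^2x^2/\Delta$ on $\mathbb R$, and $x_0=\Delta/g$. This instance is in $\mathcal F(c,L,\Delta)$.

On $[x_0/2,x_0]$ the derivative lies in $[g,2g]$, and a step has length at most

$$\alpha\min\{\eta,2g\}\le2\bar\alpha M=\frac{\Delta\sqrt\rho}{2Tr}\le\frac{x_0}{2T}.$$

The iterates stay in this interval for $T$ steps, so $f'(x_k)^2\ge g^2$. Since $r^2/\rho=L\Delta/(4\bar\alpha LT\rho)\ge aL\Delta/\sqrt T$, (12) follows.

**Case 3: $\bar\alpha L\ge3$.** Here $\alpha L\ge3$. Take all $f_i(x)=Lx^2/2$, and let $\bar x=\alpha\eta/2$. The iteration exchanges $\bar x$ and $-\bar x$. At a point with $|x|\le\bar x/(\alpha L-1)$ there is no clipping, and $x$ maps to $(1-\alpha L)x$.

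Start at $x_0=\bar x(\alpha L-1)^{-j}$, where $j\ge0$ is the least integer giving $f(x_0)\le\Delta$. If $j=0$, then $|x_k|=\bar x$ for all $k$. If $j>0$, then $f(x_k)>\Delta$ for all $k\ge1$. So $f'(x_k)^2\ge\min\{2L\Delta,(L\bar x)^2\}$ for $k\ge1$. Finally,

$$(L\bar x)^2\ge(L\bar\alpha M/2)^2=\bar\alpha L\cdot\frac{\rho L\Delta}{16T},$$

which gives (12). ∎

## Appendix B Proof of the Upper Bound

### B.1 Proof of Lemma 3.2

(a) Let $X(s)$ be the gradient flow of $\varphi$ from $x$. We have $\int_0^\infty\|\nabla\varphi(X(s))\|^2ds\le\varphi(x)$. Hence $\|X(s)-x\|\le\sqrt{s\varphi(x)}$ and $\liminf_{s\to\infty}s\|\nabla\varphi(X(s))\|^2=0$. By (H2), $\psi(x)-\psi(X(s))\le\varphi(x)/c$. For any $y$, convexity gives

$$\psi(X(s))\le\psi(y)+c^{-1}\|\nabla\varphi(X(s))\|\,\|X(s)-y\|.$$

The last term tends to zero along a sequence. Taking the infimum over $y$ gives $\psi(x)\le\varphi(x)/c$. The other inequality is symmetric.

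(b) Let $t=\|\nabla\varphi(y)\|$ and $\beta(z)=\psi(z)-\psi(y)-(\nabla\psi(y),z-y)\ge0$. Follow the gradient flow of $\beta$ from $x$ until the first point $z$ with $\|\nabla\beta(z)\|\le t$. This takes finite time because $\beta\ge0$. Also $\|z-y\|\le\|x-y\|$, because $y$ minimizes the convex function $\beta$.

By (H2), $\|\nabla\varphi\|\le c^{-1}(\|\nabla\beta\|+t/c)$ everywhere. This is at most $2c^{-2}\|\nabla\beta\|$ before the stopping time, and at most $2c^{-2}t$ at $z$. Therefore

$$\varphi(x)-\varphi(z)\le2c^{-2}\beta(x),\qquad \varphi(z)-\varphi(y)\le2c^{-2}t\|x-y\|.$$

Add these inequalities and use $\beta(x)\le\psi(x)-\psi(y)+(t/c)\|x-y\|$. ∎

### B.2 Proof of Lemma 3.3

The function $\varphi^s$ is convex and $s$-Lipschitz. It is differentiable, because at each point a translate of $\varphi$ plus a constant touches it from above. It is concave in $s$, and $0\le\varphi^s(x)\le\varphi(o)+s\|x-o\|$ for every point $o$.

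Consequently the average $\Psi_t=\varphi-V_t$ of these functions is differentiable in $x$, with

$$\|\nabla\Psi_t\|\le t,\qquad 0\le\Psi_t(x)\le\varphi(o)+t\|x-o\|.$$

With $\Psi_0=0$, it is jointly continuous on $\mathbb R^n\times[0,\infty)$.

Put $b=2\delta\le1/20$ and

$$\Theta(x,y,t)=w(x)-w(y)-\tfrac t4\|x-y\|-b\big(V_t(x)+V_t(y)\big).$$

Suppose that $\Theta(\bar x,\bar y,\bar t)>0$ for some triple. Since $\inf\varphi=0$, we can choose $o$ and then $\epsilon>0$ so that

$$\Theta_\epsilon=\Theta-\epsilon\big(\|x-o\|^2+\|y-o\|^2\big)$$

exceeds $2b\varphi(o)$ at this triple. Lemma 3.2(a) gives $|w|\le\delta\varphi$, so

$$\Theta\le b\big(\Psi_t(x)+\Psi_t(y)\big)\le2b\varphi(o)+bt\big(\|x-o\|+\|y-o\|\big).$$

Thus $\Theta_\epsilon$ attains its maximum over $\mathbb R^n\times\mathbb R^n\times[0,\bar t\,]$. At a maximizer $(x,y,t)$ we have $\Theta>0$ and

$$\epsilon\big(\|x-o\|^2+\|y-o\|^2\big)<bt\big(\|x-o\|+\|y-o\|\big).$$

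It follows that $x\ne y$, that $t>0$, and that $2\epsilon\|x-o\|$ and $2\epsilon\|y-o\|$ are at most $3bt$. Write

$$\ell=\|x-y\|,\qquad v=(x-y)/\ell,\qquad X=\nabla\varphi(x),\qquad Y=\nabla\varphi(y).$$

*Optimality in $x$ and $y$.* Setting the two gradients to zero gives

$$\nabla\psi(x)=(1-b)X-\tfrac t4v+\varrho_x,\qquad \nabla\psi(y)=(1+b)Y-\tfrac t4v+\varrho_y, \tag{14}$$

with $\|\varrho_x\|,\|\varrho_y\|\le4bt$.

*Optimality in $t$.* The function $t^pV_t$ is nondecreasing in $t$, so $V_{ut}\le u^{-p}V_t$ for $0<u<1$. Compare $t$ with $ut$ and let $u\uparrow1$. This gives $t\ell/4\le bp(V_t(x)+V_t(y))$. Since $\Theta>0$,

$$w(x)-w(y)>\frac{t\ell}{4}\Big(1+\frac1p\Big). \tag{15}$$

*Convexity.* We have $w(x)-w(y)\le\ell\,(X-\nabla\psi(y),v)$. Set $Z=((1-b)X-(1+b)Y,\,v)$. Then (14) and (15) give

$$Z>\frac{t}{4p}-4bt-b\|X\|. \tag{16}$$

*The norm condition.* By (H2), $\|\nabla\psi(x)\|\ge(1-\delta)\|X\|$ and $\|\nabla\psi(y)\|\le(1+\delta)\|Y\|$. Expanding the squares in (14),

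$$(1-\delta)^2\|X\|^2\le(1-b)^2\|X\|^2-\tfrac t2(1-b)(X,v)+\tfrac{t^2}{16}+8bt\big(\|X\|+\tfrac t4\big)+16b^2t^2,$$

$$(1+\delta)^2\|Y\|^2\ge(1+b)^2\|Y\|^2-\tfrac t2(1+b)(Y,v)+\tfrac{t^2}{16}-8bt\big((1+b)\|Y\|+\tfrac t4\big).$$

Both $(1-\delta)^2-(1-b)^2$ and $(1+b)^2-(1+\delta)^2$ are at least $b/2$. Combining the two inequalities yields

$$\tfrac t2Z\le-\tfrac b2\big(\|X\|^2+\|Y\|^2\big)+8bt\|X\|+9bt\|Y\|+5bt^2.$$

Together with (16), this gives

$$\frac{t^2}{8p}<b\Big(9t\|X\|-\tfrac12\|X\|^2+9t\|Y\|-\tfrac12\|Y\|^2+7t^2\Big)\le88\,bt^2.$$

Hence $1/p<1408\,\delta$, contrary to the hypothesis. ∎

### B.3 Proof of Lemma 3.4

If $x$ minimizes $\varphi$, every term vanishes. Fix any other $x$, and let $y_\tau$ be the minimizer defining $\varphi_\tau(x)$. Put

$$G_\tau=\nabla\varphi_\tau(x)=\frac{x-y_\tau}{\tau}=\nabla\varphi(y_\tau),\qquad h(\tau)=\|G_\tau\|^2>0,\qquad e(\tau)=\varphi(x)-\varphi_\tau(x).$$

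We use the following standard facts about Moreau envelopes (see Bauschke and Combettes, 2017). The gradient $\nabla\varphi_\tau$ is $1/\tau$-Lipschitz, $h$ is continuous and nonincreasing, and $\partial_\tau\varphi_\tau(x)=-h(\tau)/2$. Moreover $\varphi_\tau(x)$ tends to $\varphi(x)$ as $\tau\to0$, and to $\inf\varphi=0$ as $\tau\to\infty$. Thus

$$e(\tau)=\frac12\int_0^\tau h,\qquad \varphi_\tau(x)=\frac12\int_\tau^\infty h=\varphi(y_\tau)+\frac{\tau h(\tau)}2\ge\frac{\tau h(\tau)}{2}. \tag{17}$$

For $\psi=f_i$, convexity gives

$$\tau\,(G_\tau,\nabla\psi(x))\ge\psi(x)-\psi(y_\tau). \tag{18}$$

**Case 1: $\theta=1-c^3/32$.** Apply Lemma 3.2(b) in (18), divide by $\tau$ and integrate:

$$(\nabla U,\nabla\psi)\ge\frac{c^2}{2}I-\frac2c\int h\,d\nu. \tag{19}$$

Let $u_0=2^{-1/(1-\theta)}$. For $u\in[u_0,1]$,

$$\int h(u\tau)\,d\nu(\tau)\ge u^{-\theta}\int_{\tau\le u_0S}h\,d\nu .$$

By the layer-cake formula it suffices to check this with $\mathbf 1_{(0,\sigma)}$ in place of $h$. If the right side is then nonzero, it equals $u^{-\theta}(\min\{\sigma,u_0S\}/\tau_0)^\theta$, while the left side equals $(\min\{\sigma/u,S\}/\tau_0)^\theta$.

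Since $e(\tau)/\tau=\frac12\int_0^1h(u\tau)\,du$, integration over $u\in[u_0,1]$ gives

$$I\ge\frac{1}{4(1-\theta)}\int_{\tau\le u_0S}h\,d\nu=\frac8{c^3}\int_{\tau\le u_0S}h\,d\nu .$$

For $\tau>u_0S$, (17) gives $h(\tau)\le2\varphi_\tau(x)/(u_0S)$. So $\int h\,d\nu\le c^3I/8+2U/(u_0S)$. Substituting in (19) proves the lemma with $C_c=4/(cu_0)$.

**Case 2: $\theta=6000\,\delta<1$.** Set $p=4/\theta-2$ and $q=1+p/2=2/\theta$. The hypotheses of Lemma 3.3 hold.

*Bounding $V_t$.* The identity $s\|x-y\|=\inf_{\sigma>0}\{\|x-y\|^2/(2\sigma)+\sigma s^2/2\}$ gives

$$\varphi(x)-\varphi^s(x)=\sup_{\sigma>0}\Big\{e(\sigma)-\frac{\sigma s^2}{2}\Big\}\le\frac12\int_{\{h>s^2\}}h .$$

Averaging over $s$, we obtain

$$V_t(x)\le\frac12\int_0^\infty h\,\min\{1,h^{p/2}t^{-p}\}\le e(\tau)+\frac1{2t^p}\int_\tau^\infty h^q.$$

Choose $t=t(\tau)>0$ by $t^{2q}=\tau^{-1}\int_\tau^\infty h^q$. Then $V_t(x)\le e(\tau)+\tau t^2/2$.

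We also have $V_t(y_\tau)\le V_t(x)$. Indeed, if $s\ge\|G_\tau\|$, then $\varphi^s(y_\tau)=\varphi(y_\tau)$. If $s<\|G_\tau\|$, then

$$\varphi(x)-\varphi(y_\tau)\ge\tau h(\tau)\ge s\|x-y_\tau\|\ge\varphi^s(x)-\varphi^s(y_\tau).$$

*One scale.* By (17) and Lemma 3.3,

$$\psi(x)-\psi(y_\tau)\ge e(\tau)+\frac{\tau h(\tau)}2-\frac{\tau t\sqrt{h(\tau)}}4-4\delta\Big(e(\tau)+\frac{\tau t^2}{2}\Big).$$

Use $t\sqrt h/4\le h/4+t^2/16$, the bound $\delta<1/6000$, and (18):

$$(G_\tau,\nabla\psi(x))\ge\frac{e(\tau)}{2\tau}+\frac{h(\tau)}4-\frac{t(\tau)^2}{8}. \tag{20}$$

*Summing the scales.* For $\lambda>0$, let $\sigma_\lambda=\sup\{\sigma\le S:h(\sigma)>\lambda\}$, with $\sup\emptyset=0$. By (17),

$$\int_S^\infty h^q\le2\varphi_S(x)\,h(S)^{q-1}\le S\big(2\varphi_S(x)/S\big)^q.$$

The layer-cake formula and Minkowski's inequality in $L^q$ therefore give, for $\tau\le S$,

$$t(\tau)^2\le\int_0^\infty\Big(\frac{\sigma_\lambda}{\tau}\Big)^{\theta/2}\mathbf 1_{\{\tau<\sigma_\lambda\}}\,d\lambda+\Big(\frac S\tau\Big)^{\theta/2}\frac{2\varphi_S(x)}{S}.$$

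For every $\sigma\le S$,

$$\int_{\tau<\sigma}(\sigma/\tau)^{\theta/2}\,d\nu\le2\,\nu(\{\tau<\sigma\}).$$

For $\sigma\le\tau_0$ both sides vanish. For $\sigma>\tau_0$, equality holds for the measure $d(\tau/\tau_0)^\theta$ on $(0,S)$, and moving its mass on $(0,\tau_0)$ to $\tau_0$ only decreases the left side.

Since $\varphi_S\le\varphi_\tau$ for $\tau\le S$, we conclude that

$$\int t(\tau)^2\,d\nu\le2\int h\,d\nu+\frac{4U}{S}.$$

Integrating (20) now gives $(\nabla U,\nabla\psi)\ge I/2-U/(2S)$. ∎

### B.4 Proof of Theorem 3.3

Take $\tau_0=1/(4L)$ and $S=\tau_0+C_c\alpha T$. We first show that at every $x$,

$$e(\tau_0)\ge\frac{\tau_0}{4}\,\mu\,\|\nabla\varphi(x)\|,\qquad \mu=\min\{\eta,\|\nabla\varphi(x)\|\}. \tag{21}$$

This is trivial if $\nabla\varphi(x)=0$. Otherwise, move from $x$ a distance $\tau_0\mu$ along $-\nabla\varphi(x)$, reaching $y$. Since $L_1\tau_0\mu\le1/4$, (H3) and Gronwall's inequality bound the Hessian on this segment by $2(L_0+L_1\|\nabla\varphi(x)\|)$. Also $(L_0+L_1\|\nabla\varphi(x)\|)\mu\le L\|\nabla\varphi(x)\|$. Taylor's theorem gives

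$$\varphi(x)-\varphi(y)\ge\tfrac34\tau_0\mu\|\nabla\varphi(x)\|.$$

Subtracting $\|x-y\|^2/(2\tau_0)=\tau_0\mu^2/2$ proves (21). If $L_1=0$, the same argument works with $\mu=\|\nabla\varphi(x)\|$.

At step $k$, write $g=\nabla f_{i_k}(x_k)$ and $\kappa=\min\{1,\eta/\|g\|\}$. By (21) and (H2), at $x=x_k$,

$$e(\tau_0)\ge\frac{c^2\tau_0}{4}\,\kappa\|g\|^2. \tag{22}$$

The gradient of $U$ is Lipschitz with constant $J=\int\tau^{-1}d\nu\ge1/\tau_0$. Since $e$ is nondecreasing, $I(x_k)\ge Je(\tau_0)$. With (22) and $\alpha\le c^4\tau_0/16$, this gives

$$\frac J2\alpha^2\kappa^2\|g\|^2\le\alpha\kappa\,\frac{2\alpha}{c^2\tau_0}\,I(x_k)\le\alpha\kappa\,\frac{c^2}{8}\,I(x_k).$$

The descent inequality for $U$, Lemma 3.4 and $\alpha C_c/S\le1/T$ now yield

$$U(x_{k+1})\le\Big(1+\frac1T\Big)U(x_k)-\frac{\alpha c^2}{8}\,P_k,\qquad P_k:=\frac{\kappa\,e(\tau_0)}{\tau_0}.$$

Lemma 3.2(a) gives $\inf f=0$ and $\varphi(x_0)\le\Delta/c$. Since $U\ge0$, iterating gives

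$$\frac{\alpha c^2}{8}\sum_{k<T}P_k\le3U(x_0)\le3\Big(\frac S{\tau_0}\Big)^\theta\varphi(x_0)\le\frac{3\Delta}{c}\,(1+4C_cL\alpha T)^\theta .$$

Finally, $\|g\|\ge c\|\nabla f(x_k)\|$ by (H2). So (22) gives $P_k\ge\frac{c^4}{4}\min\{\eta,\|\nabla f(x_k)\|\}^2$, which proves (10). If $L_1=0$, the stronger form of (21) gives $P_k\ge\frac{c^2}{4}\kappa\|g\|^2\ge\frac{c^4}{4}R_\eta(x_k)$, which proves the last assertion. ∎
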